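# How Large Must the Neighborhood of a Coarse Resolution GMRF Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiresolution texture algorithms approximate a subsampled Gaussian Markov random field (GMRF) by another GMRF. We determine, up to absolute constants, the worst-case error of this step. Let a stationary GMRF of radius $p$ on $\mathbb Z^d$, $d\ge2$, be subsampled by a factor $m\ge 2$, and put $L=pm^{d-1}$. Consider the Kullback–Leibler distance per site to the best stationary GMRF of radius $R$. Its supremum over the fine parameters is infinite if $R<L$, and lies between $dL^2/(10R)$ and $5dL^2/R$ if $R\ge L$. Hence, for a fixed tolerance, the class of second order planar textures requires radius $\Theta(4^k)$ at level $k$ of a pyramid. If the condition number is at most $2^{Ak}$, for a large constant $A$, it requires radius $\Theta(k2^k)$. For first order fields the worst-case error over all levels is $\Theta(1/R)$, so a bounded radius suffices.

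## 1 Introduction

Markov random fields are useful in image analysis because their conditional distributions involve few pixels. Pyramids are useful because their coarse levels contain few pixels. The two advantages are hard to combine, since subsampling generally destroys the Markov property. This loss was studied by Jeng [7], by Lakshmanan and Derin [9], and by Pérez and Heitz [11].

The usual remedy is to approximate each coarse field by a GMRF. Lakshmanan and Derin [9] match covariances on a chosen neighborhood, which minimizes the Kullback–Leibler (KL) distance. Krishnamachari and Chellappa [8] study this minimization and a second scheme that matches local conditional distributions. From spectral comparisons, they suggest that the order of the approximation does not have to grow with the level, and that roughly the order of the fine model is enough [8, Section 3.3]. For one fixed texture and a deep enough level this is true, because the coarse field tends to white noise. An algorithm, however, has a fixed depth and must handle many textures. We therefore ask which neighborhood is adequate at a given level for *every* texture of a given order.

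Existing results on Markov approximation do not answer this question. Rue and Tjelmeland [12] compare fitting criteria numerically. Schäfer, Katzfuss and Owhadi [13] prove exponential convergence of sparse KL approximations for elliptic Green's functions, with constants that depend on the norms of the operator and its inverse. Bounds that are uniform in the coefficients are available in one variable, where a polynomial can be treated one root at a time. This is the method of Halász, Kós and Denisov described by Erdélyi [6]. It does not extend to several variables, where polynomials do not split into linear factors.

In this paper we find the worst-case KL error up to an absolute constant, simultaneously in the dimension, the fine radius, the subsampling factor and the coarse radius. To our knowledge, neither the upper nor the lower bound was known. The upper bound comes from an explicit approximation whose error is controlled by an inequality for Mahler measures. The lower bound comes from perturbations of a separable spectrum. For second order fields in the plane, the unperturbed spectrum stays exactly Markov under subsampling, yet its perturbations are as hard to approximate as any texture, up to a constant. Table 1 lists the consequences in the plane.

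| Fine resolution textures | Radius needed at level $k$ for a fixed KL tolerance |
|---|---|
| One fixed texture | $0$ for large $k$ |
| All first order textures | $O(1)$ |
| Second order, condition number $\le 2^{Ak}$, $A$ a large constant | $\Theta(k2^k)$ |
| All second order textures | $\Theta(4^k)$ |

Table 1

Section 2 fixes the notation. Section 3 constructs the approximation. Section 4 proves the main theorem and treats other neighborhood shapes, the local conditional scheme, and filtered pyramids. Section 5 considers bounded condition numbers, Section 6 considers first order fields, and Section 7 concludes.

## 2 GMRFs, Subsampling and the Approximation Error

### 2.1 The Model

We work on $\mathbb Z^d$ with $d\ge2$. The mean of a function over a torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ is written $\langle f\rangle$, and convolutions use the same normalized measure. A trigonometric polynomial has *degree at most $n$* if its frequencies lie in $[-n,n]^d$. We also regard it as a Laurent polynomial in the variables $e^{i\omega_j}$. Let $\mathcal P_n$ be the set of such polynomials that are even and strictly positive.

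A *GMRF of radius $p$* is a centered stationary Gaussian field with spectrum $1/P$, where $P\in\mathcal P_p$. Its *condition number* is $\max P/\min P$. In the plane, radius one is the second order model with eight neighbors. A *first order* field has only the frequencies $0,\pm e_1,\dots,\pm e_d$ in $P$.

### 2.2 Subsampling

Keeping the sites of $m\mathbb Z^d$, $m\ge2$, changes a spectrum $S$ into

$$T_mS(\omega)=m^{-d}\sum_{j\in\{0,\dots,m-1\}^d}S\Big(\frac{\omega+2\pi j}{m}\Big).$$

Level $k$ of the pyramid corresponds to $m=2^k$. For continuous $S$ these Riemann sums converge uniformly to $\langle S\rangle$, which gives the first row of Table 1.

Put $L=pm^{d-1}$. For $P\in\mathcal P_p$, a common denominator gives

$$T_m(1/P)=N/\Pi,\qquad \Pi\in\mathcal P_L,\quad N\in\mathcal P_{L-1}.\tag{1}$$

Indeed, $\Pi(m\omega)=\prod_jP(\omega+2\pi j/m)$ has degree at most $pm^d=mL$, and $N(m\omega)$ has degree at most $p(m^d-1)<mL$.

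### 2.3 The Error

Let $\phi(t)=t-1-\log t$, with $\phi(0)=\infty$. Note that $\phi(t)\ge\max(0,t/2-1)$. The KL distance per site from a field with spectrum $S$ to the GMRF with spectrum $1/Q$ is $\frac12\langle\phi(QS)\rangle$.

For a finite symmetric neighborhood $\eta\subset\mathbb Z^d\setminus\{0\}$, define

$$E_\eta(S)=\inf_Q\tfrac12\langle\phi(QS)\rangle,$$

where $Q$ runs over even nonnegative polynomials with frequencies in $\eta\cup\{0\}$. We write $E_R$ when $\eta\cup\{0\}$ is the box of radius $R$. If $S$ is integrable, requiring $Q>0$ does not change the infimum, because $\phi((Q+\epsilon)S)\le\phi(QS)+\epsilon S$. We use the definition for every $S$ that is positive and finite almost everywhere. The quantity of interest is

$$\Delta(R)=\sup_{P\in\mathcal P_p}E_R\big(T_m(1/P)\big).$$

**Lemma 1.** *Let $S_n\to S$ almost everywhere, where all these functions are positive and finite almost everywhere. Let $Q_n\ge0$ have frequencies in a fixed finite set, and suppose $\langle\phi(Q_nS_n)\rangle\le C$. Then a subsequence of $Q_n$ converges to some $Q\not\equiv0$ with $\langle\phi(QS)\rangle\le C$. In particular, $E_\eta$ is lower semicontinuous under such convergence, and its infimum is attained when finite.*

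**Proof:** Suppose $\|Q_n\|\to\infty$ along a subsequence. Along a further subsequence, $Q_n/\|Q_n\|$ tends to a nonzero polynomial. Then $Q_nS_n\to\infty$ almost everywhere, contradicting Fatou's lemma. So the $Q_n$ are bounded, and Fatou's lemma applies to a convergent subsequence. Its limit is nonzero because $\phi(0)=\infty$. ∎

## 3 A Markov Approximation with Uniform Error

By (1), it is enough to approximate a moving average spectrum $N$. We need a bound that depends only on its degree, however close $N$ comes to zero.

### 3.1 A Smoothing Kernel

For integers $\ell,q\ge1$, put

$$w(x)=\frac{\sin^2(\ell x/2)}{\ell^2\sin^2(x/2)},\qquad K=\frac{w^{q+1}}{\langle w^{q+1}\rangle},\qquad \gamma^2=\frac{\ell^2-1}{3},\qquad \tau=\frac{\sqrt5}{\ell}.$$

The Jackson kernel $K$ has degree $(q+1)(\ell-1)$. Let $Y\in[-\pi,\pi]$ be a random variable with density $K/2\pi$.

**Lemma 2.** *For $\ell\ge2$ and $s=\sin(x/2)$,*

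$$1-\gamma^2s^2\le w(x)\le(1+\gamma^2s^2)^{-1}.\tag{2}$$

*Moreover, for $0\le j\le q$,*

$$\binom{2q}{2j}\,\mathbb E\big[\sin^{2j}(Y/2)\cos^{2q-2j}(Y/2)\big]\le\binom qj\tau^{2j}.\tag{3}$$

**Proof:** We have $w(x)=\mathbb E\cos Zx$, where $Z$ is the difference of two independent uniform variables on $\{1,\dots,\ell\}$. Since $\mathbb EZ^2=\gamma^2/2$ and $1-\cos Zx\le2Z^2s^2$, the left side of (2) follows.

With $\theta=x/2$, write $1/w=1+s^2g(\theta)$, where

$$g(\theta)=\ell^2\csc^2\ell\theta-\csc^2\theta=\sum_{j=1}^{\ell-1}\csc^2(\theta+\pi j/\ell).$$

On $|\theta|<\pi/\ell$ the function $g$ is even and convex, so $g\ge g(0)=\gamma^2$. On $\pi/\ell\le|\theta|\le\pi/2$ we have $g\ge\ell^2-\ell^2/4\ge\gamma^2$. This proves (2).

Inequality (3) is trivial for $j=0$. For $j\ge1$, put $\gamma_1^2=1+\gamma^2$ and substitute $t=\tan(x/2)$. With $\mathrm B$ the beta function, (2) gives

$$\int_{-\pi}^{\pi}w^{q+1}\sin^{2j}\tfrac x2\cos^{2q-2j}\tfrac x2\,dx\le\int_{\mathbb R}\frac{2t^{2j}\,dt}{(1+\gamma_1^2t^2)^{q+1}}=\frac{2}{\gamma_1^{2j+1}}\,\mathrm B(\tfrac12,q+\tfrac12)\frac{\binom qj}{\binom{2q}{2j}}.$$

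Since $\gamma\ge1$, it also gives

$$\int_{-\pi}^{\pi}w^{q+1}dx\ge\int_{-2/\gamma}^{2/\gamma}\Big(1-\frac{\gamma^2x^2}4\Big)^{q+1}dx=\frac2\gamma\,\mathrm B(\tfrac12,q+2).$$

Finally, $\mathrm B(\frac12,q+2)\ge\mathrm B(\frac12,q+\frac52)\ge\frac58\mathrm B(\frac12,q+\frac12)$. So the left side of (3) is at most $\frac85(3/\ell^2)^j\binom qj\le\tau^{2j}\binom qj$. ∎

### 3.2 Moving Average Spectra

For a polynomial $f$, let $M(f)=\exp\langle\log|f|\rangle$ be its Mahler measure on the unit circle. We use the inequality of de Bruijn and Springer [4]. For any complex numbers $a_j,b_j$, $0\le j\le n$,

$$M\Big(\sum\tbinom nj a_jb_jz^j\Big)\le M\Big(\sum\tbinom nj a_jz^j\Big)\,M\Big(\sum\tbinom nj b_jz^j\Big).\tag{4}$$

**Theorem 1.** *Let $N\not\equiv0$ be an even nonnegative polynomial on $\mathbb T^d$ of degree at most $q$, where $q\ge1$. For $n\ge0$, put $\ell=1+\lfloor n/(q+1)\rfloor$ and $\mathbf K(\omega)=\prod_iK(\omega_i)$. Then*

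$$Q=\mathbf K*\frac1{\mathbf K*N}$$

*belongs to $\mathcal P_n$, and*

$$\tfrac12\langle\phi(QN)\rangle\le dq\log\big(1+\sqrt5/\ell\big).$$

*If $\ell=1$, the right side can be replaced by $\frac d2\log\binom{2q}q$.*

**Proof:** The function $\mathbf K*N$ is strictly positive, so $Q\in\mathcal P_n$. Since $\mathbf K$ is even, $\langle QN\rangle=1$. Jensen's inequality gives $\langle\log Q\rangle\ge-\langle\log(\mathbf K*N)\rangle$. Hence

$$\langle\phi(QN)\rangle\le\langle\log(\mathbf K*N)\rangle-\langle\log N\rangle.\tag{5}$$

Let $V(x)=(2\sin(x/2))^{2q}$. Apply (4) in degree $2q$, with $b_j=\hat K(j-q)$. Up to a monomial factor and a rotation, the last polynomial in (4) is $K*V$. Thus $M(K*f)\le M(K*V)M(f)$ for every trigonometric polynomial $f$ of degree at most $q$ in one variable.

Convolution does not increase degrees. We may therefore apply this inequality in each variable in turn, integrating its logarithm over the other variables. It follows that (5) is at most $d\log M(K*V)$.

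If $\ell=1$, then $K*V=\binom{2q}q\le4^q$, and both assertions follow. If $\ell\ge2$, expand $\sin((x-Y)/2)$ by the addition formula. The odd terms have mean zero, and (3) gives

$$(K*V)(x)\le\big(4\sin^2(x/2)+4\tau^2\cos^2(x/2)\big)^q.$$

The logarithm of the right side has mean $2q\log(1+\tau)$. ∎

**Remark:** In one variable, a bound of order $q^2/n$ also follows from the Halász polynomials described in [6]. The use of a positive kernel and of (4) is what allows the variables to be treated one at a time. For $\ell=1$ the argument reduces to Mahler's coefficient inequality [10].

## 4 Parameters That Force Large Neighborhoods

### 4.1 Perturbations of a Separable Spectrum

For $0<a\le1$ and $z_i=e^{i\omega_i}$, define

$$G_a(z)=\prod_{i=1}^d(1-az_i)+\prod_{i=1}^d(a-z_i),\qquad P_{a,\epsilon}=|G_a|^{2p}+\epsilon,\qquad S_a=T_m|G_a|^{-2p}.$$

For $\epsilon>0$ we have $P_{a,\epsilon}\in\mathcal P_p$. Almost everywhere, $T_m(1/P_{a,\epsilon})\uparrow S_a$ as $\epsilon\downarrow0$, and $S_a\to S_1$ as $a\uparrow1$.

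We write $\zeta_i=z_i^m$ for the coarse variables. Since $G_1=2\prod_i(1-z_i)$,

$$S_1=\frac{U}{\prod_i|1-\zeta_i|^{2p}},\qquad U=4^{-p}\,T_m\prod_i|1+z_i+\dots+z_i^{m-1}|^{2p}.\tag{6}$$

The polynomial $U$ is nonnegative and has degree at most $p-1$.

The poles of $S_1$ have order only $2p$. The next lemma shows that they arise from the merging of $m^{d-1}$ distinct poles, all of which an approximation must cancel.

**Lemma 3.** *Let $a_n\uparrow1$ with $a_n<1$. Let $Q_n\ge0$ have frequencies in a fixed finite set, and suppose that $\langle Q_nS_{a_n}\rangle<\infty$ for every $n$. If $Q_n\to Q$, then $Q$ is divisible by $\prod_i(1-\zeta_i)^{2L}$.*

**Proof:** Write $z'=(z_2,\dots,z_d)$. For $a<1$, put

$$h_a(z')=\prod_{i\ge2}\frac{a-z_i}{1-az_i},\qquad\rho_a(z')=\frac{1+ah_a(z')}{a+h_a(z')}.$$

On the torus $|h_a|=|\rho_a|=1$, and $G_a(\cdot,z')$ vanishes at $z_1=\rho_a(z')$. For a fixed $\zeta'$, consider the $m^{d-1}$ points

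$$\rho_a(z')^m,\qquad z_i^m=\zeta_i\ \ (i\ge2).\tag{7}$$

Near each of them, $S_a(\cdot,\zeta')$ is at least a positive constant times the distance to that point raised to the power $-2p$.

These points are distinct for almost every $\zeta'$. Otherwise there is a vector $\chi\ne(1,\dots,1)$ of $m$-th roots of unity with $\rho_a(\chi z')^m=\rho_a(z')^m$ on a set of positive measure. This is then an identity of rational functions. At $z'=0$, the function $\rho_a$ is holomorphic and nonzero, and each first partial derivative equals

$$\frac{a^{d-2}(a^2-1)^2}{(a+a^{d-1})^2}\ne0.$$

Comparing linear terms gives $\chi=(1,\dots,1)$, a contradiction.

By Fubini's theorem, for almost every $\zeta'$ and every $n$, the polynomial $Q_n(\cdot,\zeta')$ vanishes to order at least $2p$ at each point (7) with $a=a_n$. If no coordinate of $z'$ equals $1$, then $h_{a_n}(z')\to1$ and $\rho_{a_n}(z')\to1$. The remainder on division by a monic polynomial of fixed degree is continuous in the coefficients of both polynomials. Therefore $Q(\cdot,\zeta')$ vanishes at $1$ to order at least $2pm^{d-1}=2L$.

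This holds for almost every $\zeta'$, so $(1-\zeta_1)^{2L}$ divides $Q$. The other coordinates follow by symmetry, and the factors are coprime. ∎

### 4.2 The Worst-Case Error

**Theorem 2.** *Let $d\ge2$, $m\ge2$, $p\ge1$ and $L=pm^{d-1}$. If $R<L$, then $\Delta(R)=\infty$. If $R\ge L$, then*

$$\frac d2\sum_{j=1}^{L-p}\log\Big(1+\frac{L-p}{R-j}\Big)\le\Delta(R)\le d(L-1)\log\Big(1+\frac{\sqrt5}{\lfloor R/L\rfloor}\Big).\tag{8}$$

*In particular, for $R\ge L$,*

$$\frac{dL^2}{10R}\le\Delta(R)\le\frac{5dL^2}{R}.\tag{9}$$

*For $p=1$, the value at the threshold is exactly $\Delta(L)=\frac d2\log\binom{2L-2}{L-1}$.*

**Proof:** For the upper bound, apply Theorem 1 to the numerator in (1), with $q=L-1$ and $n=R-L$. Then $\ell=\lfloor R/L\rfloor$. The polynomial $\Pi Q$ lies in $\mathcal P_R$ and has the required error.

For the lower bound, suppose $\Delta(R)<\infty$. Letting $\epsilon\downarrow0$ in Lemma 1 gives, for each $a<1$, a polynomial $Q_a\ge0$ of degree at most $R$ with $\frac12\langle\phi(Q_aS_a)\rangle\le\Delta(R)$. In particular, $\langle Q_aS_a\rangle<\infty$. Applying Lemma 1 again as $a\uparrow1$ gives a limit $Q\not\equiv0$ with

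$$\tfrac12\langle\phi(QS_1)\rangle\le\Delta(R).\tag{10}$$

By Lemma 3, $Q$ is divisible by $\prod_i|1-\zeta_i|^{2L}$. This forces $R\ge L$.

Now put $q=L-p$, $n=R-1-q$ and $V(\zeta)=|1-\zeta|^{2q}$. By (6),

$$QS_1=H\prod_iV(\zeta_i),$$

where $H\ge0$ has degree at most $n$.

Let $g$ be the autoregressive spectrum of order $n$ obtained from $V$ by the Yule–Walker equations. It has the same Fourier coefficients as $V$ up to order $n$. It also satisfies $\exp\langle\log g\rangle=D_{n+1}/D_n$, where $D_n$ is the $n\times n$ Toeplitz determinant of $V$ and $D_0=1$. The pure Fisher–Hartwig formula [1, Eq. (2)] gives

$$\frac{D_{n+1}}{D_n}=\frac{n!\,(n+2q)!}{((n+q)!)^2}=\prod_{j=1}^q\Big(1+\frac q{R-j}\Big).$$

The means of $H\prod_i V(\zeta_i)$ and $H\prod_i g(\zeta_i)$ agree, and $\langle\log V\rangle=0$. Hence

$$\langle\phi(QS_1)\rangle=\Big\langle\phi\Big(H\prod_ig(\zeta_i)\Big)\Big\rangle+d\langle\log g\rangle\ge d\langle\log g\rangle.$$

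Together with (10), this proves (8).

To obtain (9), use $\lfloor R/L\rfloor\ge R/(2L)$ for the upper bound. For the lower bound, use $L-p\ge L/2$ and $\log(1+L/(2R))\ge(L/R)\log(3/2)$. When $p=1$ and $R=L$, the left side of (8) equals the improved bound of Theorem 1. ∎

**Remarks:**

1. For second order planar fields, $L=2^k$. At level $k$, no radius below $2^k$ gives a finite worst-case error, and a fixed tolerance requires radius $\Theta(4^k)$.
2. The KL error of a single texture can increase greatly with the level. Fix $R\ge2$. Every second order planar texture has error at most $40/R$ at level one. At a given level with $2^k>R$, some of these textures have arbitrarily large error. The comparisons in [8] use an absolute spectral distance instead of the KL distance.

### 4.3 Other Shapes and Local Conditional Distributions

The second scheme of [8] regresses a pixel on its neighbors in $\eta$. The residual variances given $\eta$, and given all other pixels, are respectively

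$$v_\eta=\min_A\langle|A|^2S\rangle,\qquad v_\infty=1/\langle1/S\rangle.$$

Here $A$ has real coefficients, constant term $1$, and other frequencies in $\eta$. The mean KL distance from the full conditional distribution to the local one is $C_\eta(S)=\frac12\log(v_\eta/v_\infty)$. No conditional model that uses only $\eta$ has a smaller distance.

**Theorem 3.** *Let $\eta$ be any finite symmetric neighborhood, chosen independently of $P$.*

*(a) If $E_\eta(T_m(1/P))$ is bounded over $P\in\mathcal P_p$, then $|\eta|\ge(2L+1)^d-1$. The box of radius $L$ attains this size.*

*(b) If $C_\eta(T_m(1/P))$ is bounded over $P\in\mathcal P_p$, then $|\eta|\ge(L+1)^d-1$.*

**Proof:** A nonzero Laurent polynomial divisible by $\prod_i(1-\zeta_i)^r$ has at least $(r+1)^d$ terms. In one variable this follows from the Vandermonde determinant. In general, expand in powers of $\zeta_1$. At least $r+1$ of the coefficients are nonzero, and each is divisible by the product over $i\ge2$. Induction completes the count.

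The argument leading to (10) works for any $\eta$. It produces a nonzero $Q$ with frequencies in $\eta\cup\{0\}$ to which Lemma 3 applies. This proves the inequality in (a), and Theorem 2 shows that it is attained.

For (b), take $S=T_m(1/P_{a,\epsilon})$ with $\epsilon\le1$. These spectra have a common positive lower bound. Also $1/v_\infty\ge\langle1/S_a\rangle$, and Fatou's lemma gives $\liminf_{a\uparrow1}\langle1/S_a\rangle\ge\langle1/S_1\rangle>0$. Thus, for $a$ near $1$, the hypothesis bounds $v_\eta$, and hence the coefficients of the minimizing $A$.

Letting $\epsilon\downarrow0$ gives bounded polynomials $A_a$ with $\langle|A_a|^2S_a\rangle<\infty$. Let $A$ be a limit point as $a\uparrow1$. It has constant term $1$. By Lemma 3, $|A|^2$ is divisible by $\prod_i(1-\zeta_i)^{2L}$, so $A$ is divisible by $\prod_i(1-\zeta_i)^L$. The same count applies. ∎

**Remark:** For second order planar fields, (a) requires more than $4^{k+1}$ neighbors and (b) requires more than $4^k$. Subsampling divides the number of sites by $4^k$. So a direct sweep over level $k$, with uniformly bounded error, saves at most a constant factor over a sweep at fine resolution.

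### 4.4 Filtering Before Subsampling

If the field is first filtered with power response $W$, the coarse spectrum is $T_m(W/P)$. Let $\Delta_W(R)$ be the corresponding worst-case error.

**Theorem 4.** *Let $W\not\equiv0$ be an even nonnegative polynomial, independent of $P$, of degree at most $bm$ for an integer $b\ge1$. Then $\Delta_W(R)=\infty$ for $R<L$. For $R\ge L$,*

$$\frac{dL^2}{10(R+b)}\le\Delta_W(R)\le\frac{5d(L+b)^2}{R+b}.$$

**Proof:** The numerator in (1) now has degree at most $L+b-1$. Theorem 1 applies with $n=R-L$ and $\ell\ge(R+b)/(2(L+b))$, which gives the upper bound.

For the lower bound, use $T_m(W|G_a|^{-2p})$ in place of $S_a$. For almost every $z'$, the polynomial $W(\cdot,z')$ has finitely many zeros, and $\rho_{a_n}(z')$ tends to $1$ without equaling $1$. Thus $W(\rho_{a_n}(z'),z')\ne0$ for all large $n$, which is all that Lemma 3 needs. The numerator in (6) now has degree at most $p-1+b$. The proof of Theorem 2 therefore gives $R\ge L$, and the lower bound in (8) with $R+b$ in place of $R$. ∎

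Block averaging is covered by $b=1$, and the five-tap Gaussian pyramid [2] by $b=4$. Neither changes the order of the worst-case error.

## 5 Bounded Condition Number

The examples of Section 4 become singular in the limit. We now show that polynomially bounded condition numbers already force the radius to grow. In this section $c$ and $C$ denote positive absolute constants.

**Theorem 5.** *(a) If $P\in\mathcal P_p$ has condition number at most $\kappa$, then for every $R\ge0$,*

$$E_R(T_m(1/P))\le\frac{dL\log\kappa}{R+1}.$$

*(b) There is an absolute constant $C_0$ with the following property. Let $d=2$, $p=1$ and $R\ge m\ge2$, and suppose that $\lambda=\min(m,\log\kappa)\ge C_0\log R$. Then the supremum of $E_R(T_m(1/P))$ over $P\in\mathcal P_1$ with condition number at most $\kappa$ lies between $cm\lambda/R$ and $Cm\lambda/R$.*

**Proof of (a):** This is a boundary counting argument of the kind used for area laws [14]. Let $S=T_m(1/P)$, let $\Sigma$ be its covariance operator, and let $\Omega=\{0,\dots,R\}^d$.

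The block $\Sigma_{\Omega\Omega^c}$ is a submatrix of the fine covariance between $\Omega'=\{0,\dots,m(R+1)-1\}^d$ and its complement. By block inversion, that covariance has rank at most the number of sites of $\Omega'$ with a neighbor outside $\Omega'$. This number is at most $\nu=2dL(R+1)^{d-1}$.

Put $\Gamma=(\Sigma^{-1})_{\Omega\Omega}$. By the Schur complement formula, all but at most $\nu$ eigenvalues of $\Gamma\Sigma_{\Omega\Omega}$ equal $1$. All of them are at most $\kappa$. Jensen's inequality, applied to each eigenvalue of $\Gamma$, gives $\log\det\Gamma\ge-|\Omega|\langle\log S\rangle$. Therefore

$$\log\det\Sigma_{\Omega\Omega}\le|\Omega|\langle\log S\rangle+\nu\log\kappa.$$

Take the reciprocal of Capon's spectrum [3],

$$Q(\omega)=|\Omega|^{-1}\sum_{r,s\in\Omega}(\Sigma_{\Omega\Omega}^{-1})_{rs}\,e^{i(r-s)\cdot\omega}\in\mathcal P_R.$$

Then $\langle QS\rangle=1$. Diagonalizing $\Sigma_{\Omega\Omega}$ and using Jensen's inequality gives $\langle\log Q\rangle\ge-|\Omega|^{-1}\log\det\Sigma_{\Omega\Omega}$. Hence $\langle\phi(QS)\rangle\le\nu\log\kappa/|\Omega|$, as required.

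**Proof of (b):** The upper bound follows from (a) and (9). For the lower bound, set

$$\delta=\frac1{16e^2R},\qquad J=\lfloor\lambda/20\rfloor,\qquad\epsilon=e^{-5J},$$

$$F(u,v)=\sin\tfrac u2\sin\tfrac v2-\delta\cos\tfrac u2\cos\tfrac v2,\qquad P=F^2+\epsilon^2\in\mathcal P_1.$$

If $C_0$ is large, then $m\ge6$, $J+1\le\lfloor m/2\rfloor$ and $\epsilon\le\delta$. The condition number is at most $1+\epsilon^{-2}\le\kappa$.

For $0<v<2\pi$ we have $F=A(v)\sin((u-\psi(v))/2)$, where

$$A^2=\sin^2\tfrac v2+\delta^2\cos^2\tfrac v2,\qquad\psi=2\arctan(\delta\cot\tfrac v2),\qquad\psi'=-\delta/A^2.$$

Fix $y\in(0,2\pi)$ and write $s(x)=T_m(1/P)(x,y)$. Put $v_j=(y+2\pi j)/m$ and $x_j=m\psi(v_j)$ for $0\le j<m$. The aliasing sum gives three bounds:

- $s\ge1/2$ everywhere.
- $s(x)\ge1/(2m^2\epsilon^2)$ when $|x-x_j|\le\epsilon$.
- $s(x)\le\delta^{-2}\sum_j\csc^2((x-x_j)/2)$, by the cosecant identity in Lemma 2. Hence $s\le CR^5$ outside a set of length at most $m\delta/2$ in each period.

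It suffices to prove $\langle\phi(Qs)\rangle\ge cm\lambda/R$ for every $Q\ge0$ of degree at most $R$ in one variable. We may assume that this mean is at most $R$. Then $\langle Qs\rangle\le4R$, so $\langle Q\rangle\le8R$ and $\max Q\le24R^2$. Also, each interval $|x-x_j|\le\epsilon$ contains a point $\xi_j$ with $Q(\xi_j)\le8\pi R^3\epsilon$.

Choose $\lfloor m/2\rfloor$ consecutive indices with $v_j\in[\pi/2,3\pi/2]$. On this interval $\delta\le|\psi'|\le2\delta$. So the corresponding $\xi_j$ are ordered, with gaps between $4\delta$ and $16\delta$. Their convex hull $I$ satisfies $m\delta\le|I|<2\pi$.

Every $x\in I$ lies in the hull of $J+1$ consecutive points $\xi_j$. Interpolate $Q$ at these points. The absolute values of the Lagrange basis polynomials at $x$ have sum at most

$$\sum_{i=0}^J\frac{(4J)^J}{i!\,(J-i)!}\le(8e)^J.$$

By Bernstein's inequality, the interpolation remainder is at most

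$$24R^2\,\frac{(16J\delta R)^{J+1}}{(J+1)!}\le24R^2e^{-J}.$$

Thus $Q\le CR^3e^{-J}$ on $I$, and $Qs\le CR^8e^{-J}$ on a subset of length at least $m\delta/2$. For large $C_0$, we have $\phi(Qs)\ge J/2$ on this subset. Therefore $\langle\phi(Qs)\rangle\ge m\delta J/(8\pi)\ge cm\lambda/R$. ∎

Taking $m=2^k$ and $\kappa=m^A$, with $A\ge2C_0$ fixed, gives the third row of Table 1.

## 6 First Order Fields

First order fields behave differently. Here the suggestion of [8], that the neighborhood can be kept fixed across levels, holds uniformly in the parameters.

**Theorem 6.** *Let $d\ge2$. There are constants $c>0$ and $C_d$ such that, for every $R\ge1$,*

$$\frac cR\le\sup_{m\ge2}\ \sup_{P\text{ first order}}E_R(T_m(1/P))\le\frac{C_d}R.$$

*The same holds if $m$ is restricted to powers of two.*

**Proof of the upper bound:** Translating frequencies by $\pi$ in some coordinates does not change the error. So assume $P=\mu+\sum_ia_i(1-\cos\omega_i)$, with $\mu>0$ and $a_i\ge0$. Put $S=T_m(1/P)$ and $f=1/S$.

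Fix all frequencies except one, called $x$, and let $s=|\sin(x/2)|$. A subsampled AR(1) process is again AR(1). Hence $S$ is a sum of terms $1/(b'+a's^2)$ with $b'>0$ and $a'\ge0$. It follows that $f$ is nondecreasing in $s$, and that $f/s^2$ is nonincreasing. Replacing $x$ by $X$ therefore multiplies $f$ by a factor between $\min(1,\Lambda)$ and $\max(1,\Lambda)$, where $\Lambda=\sin^2(X/2)/s^2$.

We use a positive Jackson-type operator with an endpoint correction, a standard device in pointwise polynomial approximation [5]. For each $x$ we specify a random point $X$, and put

$$\alpha(x)=\mathbb E\min(1,\Lambda),\qquad\beta(x)=\mathbb E\max(1,\Lambda).$$

Choosing these points independently for the coordinates of $\omega$, define $Q(\omega)=\mathbb Ef(X_1,\dots,X_d)$. Then

$$\prod_i\alpha(\omega_i)\le QS\le\prod_i\beta(\omega_i).\tag{11}$$

For $R=1$, let $X=\pi$ with probability $s^2$, and $X=0$ otherwise. Then $Q\in\mathcal P_1$, $\alpha=s^2$ and $\beta\le2$. So (11) gives $E_1(S)\le C_d$. This handles every bounded range of $R$.

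For large $R$, take $\ell=1+\lfloor R/3\rfloor$ and $q=1$ in Section 3.1. Let $X=0$ with probability $w(x)$, and $X=x+Y$ otherwise. Then $Q$ has degree at most $3(\ell-1)$, so $Q\in\mathcal P_R$. Put $t=\ell s$. By (2),

$$w\le(1+t^2/4)^{-1},\qquad1-w\le t^2/3.$$

When $X=x+Y$, we have $|\sqrt\Lambda-1|\le|\sin(Y/2)|/s$. By (3), the conditional mean of $|\Lambda-1|$ is then at most $5/t+5/t^2$. Consequently $\beta\le1+C/(1+t)$ for all $t$, and $\alpha\ge1-C/t$ for $t\ge1$.

Choose an absolute constant $t_0\ge1$ such that $\alpha\ge1/2$ for $t\ge t_0$. If $\ell\ge2t_0$ and $t<t_0$, then $\cos x\ge0$. Hence

$$\sin^2\tfrac{x+Y}2+\sin^2\tfrac{x-Y}2=1-\cos x\cos Y\ge2s^2.$$

Since $Y$ is symmetric, this gives $\alpha\ge(1-w)/2\ge ct^2$.

In all cases, therefore, $\max(\log\beta,-\log\alpha)\le C\log(1+1/t)$. By (11), $QS$ is bounded in terms of $d$, so $\phi(QS)\le C_d\log^2(QS)$. Finally,

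$$\big\langle\log^2(1+1/t)\big\rangle\le C/\ell,$$

which proves the upper bound.

**Proof of the lower bound:** Take $P=\mu+4m^2(1-\cos\omega_1)+(1-\cos\omega_2)$, and let $\mu\downarrow0$. Write $x$ and $y$ for the first two coarse frequencies, and put $t_i=x+2\pi i$. Then $m$ times the coarse spectrum tends to

$$\sum_{-\pi m<t_i\le\pi m}\ \frac1m\sum_{j=0}^{m-1}\frac1{8m^2\sin^2\frac{t_i}{2m}+1-\cos\frac{y+2\pi j}m}.$$

The term with index $i$ is at most $\pi^2/(8t_i^2)$. As $m\to\infty$ through powers of two, dominated convergence gives the limit

$$g(x)=\sum_{i\in\mathbb Z}\frac1{2|t_i|\sqrt{1+t_i^2}}.$$

This function is comparable to $1/|x|$ on $[-\pi,\pi]$. The error is unchanged by scaling the spectrum. By Lemma 1, it therefore suffices to prove $\langle\phi(Qg)\rangle\ge c/R$ for every $Q\ge0$ of degree at most $R$ in one variable.

Assume that this mean is at most $1/R$. Integrability and nonnegativity give $Q(0)=Q'(0)=0$. From $\phi(t)\ge t/2-1$ we also obtain

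$$\int_{|x|\le r}Q\le Cr^2\qquad(1/R\le r\le\pi).\tag{12}$$

Let $\chi$ be smooth, compactly supported and equal to $1$ on $[-1,1]$, and put $\Phi(x)=\sum_j\chi(j/R)e^{ijx}$. Then $Q''=Q*\Phi''$. Poisson summation gives $|\Phi''(x)|\le CR^3(1+R|x|)^{-4}$ on $[-\pi,\pi]$.

Summing (12) over dyadic values of $r$ shows that $|Q''(x)|\le CR$ for $|x|\le1/R$. Thus $Q(x)g(x)\le CR|x|\le1/2$ for $|x|\le c/R$. This interval contributes at least a constant times $1/R$ to the mean of $\phi(Qg)$. ∎

## 7 Summary

For GMRFs of radius $p$ in dimension $d\ge2$, subsampled by $m$, the worst-case KL error of a radius $R$ approximation is infinite below $R=pm^{d-1}$. From that radius on, it has order $dp^2m^{2d-2}/R$. Block averaging and the Gaussian pyramid obey the same law. In the plane, a fixed neighborhood serves all first order textures at all levels, to a prescribed tolerance. No fixed radius does so for second order textures, even when the condition number is bounded by a large fixed power of the subsampling factor.

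Three questions remain open. We have found the exact value of $\Delta(R)$ only for $p=1$ and $R=L$, and it would be interesting to know whether the lower bound in (8) is exact for $p=1$ and all $R\ge L$. For the local conditional scheme we have proved a necessary neighborhood size, but not a matching rate. Finally, our lower bounds do not cover sparse neighborhoods of unrestricted radius whose shape is chosen separately for each texture.
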